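\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\begin{center}
{\bf\Large A short proof of general decay for a viscoelastic}\\[2mm]
{\bf\Large wave equation with a time-varying delay}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
\noindent{\bf Abstract:} We give a short proof of W.~Liu's general decay theorem for the viscoelastic wave equation in a bounded domain with damping $a_0u_t$ and delayed feedback $a_1u_t(t-\tau(t))$. The delay is bounded and $C^1$, with $\tau'\le d<1$, and $|a_1|<\sqrt{1-d}\,a_0$. The relaxation function $g$ is positive and $C^1$, has integral less than one, and satisfies $g'\le-\xi g$ with $\xi$ positive and non-increasing. We show that the energy of every weak solution is at most $e^2E(0)\exp(-k\int_0^t\xi)$, with an explicit $k>0$. The proof estimates the logarithmic derivative of the energy of one Fourier mode. It needs neither a perturbed energy functional nor a lemma on integral inequalities.
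\end{quote}

\section{Introduction}

This note concerns the decay of energy for the problem
\begin{equation}\label{pb}
\left\{\begin{array}{ll}
\displaystyle u_{tt}-\Delta u+\int_0^t g(t-s)\Delta u(s)\dd s & \\[2mm]
\qquad\qquad +\,a_0u_t(t)+a_1u_t(t-\tau(t))=0 & \text{in }\Omega\times(0,\infty),\\[1mm]
u=0 & \text{on }\partial\Omega\times[0,\infty),\\[1mm]
u(0)=u_0,\quad u_t(0)=u_1 & \text{in }\Omega,\\[1mm]
u_t=f_0 & \text{in }\Omega\times[-\tau(0),0).
\end{array}\right.
\end{equation}
Here $\Omega\subset\mathbb{R}^n$ is a bounded domain, $g$ is the relaxation function, $\tau$ is the delay, $a_0>0$, and $a_1$ may have either sign.

For equations without delay, Cavalcanti, Domingos Cavalcanti and Soriano \cite{cds} obtained exponential decay from an exponentially decreasing kernel and a localized damping. Messaoudi \cite{m} treated kernels with $g'\le-\xi g$ and obtained rates of the form $\exp(-k\int\xi)$, now known as general decay.

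A delay can destroy stability. For $g=0$, a constant delay and $a_1>0$, Nicaise and Pignotti \cite{np06} proved exponential decay when $a_1<a_0$, and found destabilizing delays when $a_1\ge a_0$. Kirane and Said-Houari \cite{ks} added the memory term and proved general decay for $0<a_1\le a_0$.

For time-varying delays with $\tau'\le d<1$, the case $g=0$ was studied in \cite{np11} under the condition $|a_1|<\sqrt{1-d}\,a_0$. Liu \cite{liu} proved general decay for \eqref{pb} under the same condition. His proof combines the energy with the two functionals
\[
\int_\Omega uu_t\dd x,\qquad -\int_\Omega u_t\int_0^tg(t-s)(u(t)-u(s))\dd s\dd x .
\]
Three parameters are chosen in turn so that the combination is equivalent to the energy and satisfies a differential inequality after a time $t_0>0$. The combination is then modified once more to bring in $\xi$. This scheme is also used in \cite{lzw,lt}; see \cite{fs,lt23} for more general kernels. The most economical alternative we know is the multiplier method, applied by Liao, Guo and Zhu \cite{lgz} to a frictionally damped equation without delay. It dispenses with the second functional. In exchange, one estimates a series of weighted time integrals and appeals to an integral inequality lemma of Martinez's type \cite{mar}.

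We prove Liu's theorem in full by a more direct argument. The equation decouples along the eigenfunctions of the Laplacian. If $y$ is one Fourier coefficient of $u$ and $\cE$ is its energy, we consider the quotient $\theta=yy'/\cE$. It is bounded, and it satisfies
\begin{equation}\label{idea}
(\log\cE)'\le-k\,\xi\,(1+\theta').
\end{equation}
Since $\xi$ is monotone and $\theta$ is bounded, the integral of $\xi\theta'$ is bounded. So the theorem follows by integrating \eqref{idea}. There is no functional to compare with the energy, no small or large parameter to choose, and no waiting time. Because the computation is scalar, it applies to weak solutions without any regularization.

The two estimates behind \eqref{idea} are of a familiar kind, and we prove both. The first is the dissipation inequality of \cite{np11,liu}, combined with Messaoudi's use of the monotonicity of $\xi$. The second comes from the classical multiplier $u$; see, for instance, \cite{hz}. What we add is the division by the energy, which replaces the rest of the earlier arguments. It is modelled on Pr\"ufer's polar coordinates \cite{p}: for a harmonic oscillator, $\theta$ is a multiple of the sine of twice the phase. Such coordinates have been used mode by mode for wave equations with time-dependent damping, for example in \cite{hn}.

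Section \ref{s2} contains the hypotheses and the theorem, and Section \ref{s3} contains the proof.

\section{Preliminaries and main result}\label{s2}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. Let $(e_j)_{j\ge1}$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $0<\mu_1\le\mu_2\le\cdots$.

The hypotheses on the relaxation function are the following.
\begin{quote}
(G1) $g:[0,\infty)\to(0,\infty)$ is of class $C^1$, and $l:=1-\int_0^\infty g(s)\dd s>0$.

(G2) $g'(t)\le-\xi(t)g(t)$ for all $t\ge0$, where $\xi:[0,\infty)\to(0,\infty)$ is non-increasing.
\end{quote}
The delay and the coefficients satisfy
\begin{equation}\label{tau}
\tau\in C^1([0,\infty)),\qquad 0<\tau(t)\le\overline\tau,\qquad \tau'(t)\le d<1,
\end{equation}
\begin{equation}\label{coef}
|b|<a_0,\qquad\text{where } b:=\frac{a_1}{\sqrt{1-d}}.
\end{equation}

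Let $u_0\in H^1_0(\Omega)$, $u_1\in L^2(\Omega)$ and $f_0\in L^2(\Omega\times(-\tau(0),0))$. A \emph{weak solution} of \eqref{pb} is a function
\[
u\in C([0,\infty);H^1_0(\Omega))\cap C^1([0,\infty);L^2(\Omega))
\]
that takes the initial values and satisfies the equation, tested against each element of $H^1_0(\Omega)$, in the sense of distributions in $t$. At negative times $u_t$ means $f_0$.

As in \cite{liu}, the energy is
\begin{align}
E(t)={}&\frac12\|u_t(t)\|^2+\frac12\Big(1-\int_0^tg(s)\dd s\Big)\|\nabla u(t)\|^2\nonumber\\
&+\frac12\int_0^tg(t-s)\|\nabla u(t)-\nabla u(s)\|^2\dd s
+\frac\zeta2\int_{t-\tau(t)}^te^{\lambda(s-t)}\|u_t(s)\|^2\dd s,\label{E}
\end{align}
where $\zeta,\lambda$ are any positive constants such that
\begin{equation}\label{par}
c:=\min\big\{2a_0-|b|-\zeta,\ \ \zeta e^{-\lambda\overline\tau}-|b|,\ \ \lambda\big\}>0.
\end{equation}
These are the conditions of \cite{liu}, where our $\zeta$ is also called $\xi$. By \eqref{coef}, they hold for $\zeta=a_0$ and small $\lambda$.

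\begin{theorem}\label{main}
Assume {\rm (G1)}, {\rm (G2)}, \eqref{tau}, \eqref{coef} and \eqref{par}. There is a constant $k>0$, depending only on $a_0$, $c$, $l$, $\xi(0)$ and $\mu_1$, such that every weak solution of \eqref{pb} satisfies
\begin{equation}\label{decay}
E(t)\le e^2E(0)\exp\Big(-k\int_0^t\xi(s)\dd s\Big),\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{remark}\rm
Theorem 2.2 of \cite{liu} asserts that $E(t)\le K\exp(-k\int_{t_0}^t\xi)$ for $t\ge t_0$. This follows from \eqref{decay} for every $t_0\ge0$, with $K=e^2E(0)$. (Since the problem is linear, $K$ has to depend on the size of the data.) Liu also assumes that $\partial\Omega$ is $C^2$, $\inf\tau>0$, $\tau\in W^{2,\infty}_{\rm loc}$, $\xi$ is differentiable and $\int_0^\infty\xi=\infty$. The last condition makes the right side of \eqref{decay} tend to zero. The others are not needed here.
\end{remark}

\begin{remark}\rm
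A constant $\xi$ gives exponential decay, and $\xi(t)=a/(1+t)$ gives the rate $(1+t)^{-ka}$. As in \cite{liu}, the inequality in \eqref{coef} is strict, so the borderline case $a_1=a_0$ of \cite{ks} is not covered.
\end{remark}

\section{General decay of the solution}\label{s3}

The hypotheses of Theorem \ref{main} are in force throughout. Fix $j$, and put $\mu=\mu_j$ and $y(t)=(u(t),e_j)$, with $y'(t)=(f_0(t),e_j)$ for $t<0$. Testing \eqref{pb} with $e_j$ gives
\begin{equation}\label{ode}
y''+\mu\kappa y+\mu m+a_0y'+bz=0,
\end{equation}
where
\begin{gather*}
\kappa(t)=1-\int_0^tg(s)\dd s\ge l,\qquad m(t)=\int_0^tg(t-s)(y(t)-y(s))\dd s,\\
z(t)=\sqrt{1-d}\;y'(t-\tau(t)).
\end{gather*}
Write $(h\circ y)(t)=\int_0^th(t-s)(y(t)-y(s))^2\dd s$. The energy of this mode is
\[
\cE=\tfrac12\big(y'^2+P+\mu\,g\circ y+\zeta H\big),\qquad
P=\mu\kappa y^2,\qquad
H(t)=\int_{t-\tau(t)}^te^{\lambda(s-t)}y'(s)^2\dd s .
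\]
By Parseval's identity and Tonelli's theorem, $E(t)$ is the sum of the energies of the modes. It therefore suffices to prove \eqref{decay} for $\cE$, with $k$ independent of $j$.

The map $t\mapsto t-\tau(t)$ is $C^1$ with derivative at least $1-d>0$. Hence $z\in L^2_{\rm loc}$ and $H$ is locally absolutely continuous. By \eqref{ode}, so is $y'$, and therefore so is $\cE$. Relations involving derivatives are understood almost everywhere.

We collect the quantities on which the dissipation acts in
\[
R=y'^2+z^2+\mu\,g\circ y+\zeta H,\qquad\text{so that}\qquad 2\cE\le P+R.
\]

\begin{lemma}\label{l1}
With $\gamma=\frac12\min\{1,c/\xi(0)\}$, we have $\cE'\le-\gamma\,\xi R$.
\end{lemma}

\noindent{\bf Proof.} By direct differentiation, and by \eqref{tau} for the last term,
\[
P'=2\mu\kappa yy'-\mu gy^2,\qquad
(g\circ y)'=2my'+g'\circ y,\qquad
H'\le y'^2-e^{-\lambda\overline\tau}z^2-\lambda H .
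\]
Since $\xi(t-s)\ge\xi(t)$ for $0\le s\le t$, (G2) gives $g'\circ y\le-\xi\,(g\circ y)$. Using \eqref{ode} and $2|y'z|\le y'^2+z^2$, we get
\begin{align*}
2\cE'&\le-2a_0y'^2-2by'z+\zeta H'-\xi\mu\,g\circ y\\
&\le-(2a_0-|b|-\zeta)y'^2-(\zeta e^{-\lambda\overline\tau}-|b|)z^2-\lambda\zeta H-\xi\mu\,g\circ y .
\end{align*}
The claim follows from \eqref{par} and $\xi\le\xi(0)$. \hfill$\Box$

\begin{lemma}\label{l2}
With $M=(l\mu_1)^{-1/2}$, $A=l^{-1/2}+2a_0M$ and $B=(3+A^2)/2$, we have
\[
|yy'|\le M\cE,\qquad (yy')'\le-\cE+BR .
\]
\end{lemma}

\noindent{\bf Proof.} We have $|y|\le\sqrt{P/(l\mu)}$, so $|yy'|\le\frac M2(P+y'^2)\le M\cE$. By the Cauchy--Schwarz inequality, $m^2\le g\circ y\le R/\mu$. Together with $|b|<a_0$, this gives $|\mu m+a_0y'+bz|\le(\sqrt\mu+2a_0)\sqrt R$. Thus, by \eqref{ode},
\[
(yy')'=y'^2-P-y(\mu m+a_0y'+bz)\le R-P+A\sqrt{PR}\le-\frac P2+\Big(1+\frac{A^2}2\Big)R .
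\]
It remains to use $P\ge2\cE-R$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main}.} Fix $T>0$. We may assume that $\cE(T)>0$. By Lemma \ref{l1}, $\cE$ is non-increasing, hence positive on $[0,T]$. On this interval $\theta=yy'/\cE$ is absolutely continuous, and Lemma \ref{l2} gives $|\theta|\le M$ and
\[
\theta'=\frac{(yy')'}{\cE}-\theta\,\frac{\cE'}{\cE}\le-1+B\,\frac R{\cE}-M\,\frac{\cE'}{\cE}.
\]
Multiply by $\xi$, and use $\xi R\le-\cE'/\gamma$ and $\xi\le\xi(0)$. The result is
\begin{equation}\label{log}
(\log\cE)'\le-k\,\xi\,(1+\theta'),\qquad k:=\Big(\frac B\gamma+M\xi(0)\Big)^{-1}.
\end{equation}
Since $\xi$ is positive and non-increasing, the second mean value theorem for integrals provides $T_1\in[0,T]$ with
\[
\int_0^T\xi\theta'\dd t=\xi(0)\big(\theta(T_1)-\theta(0)\big)\ge-2M\xi(0)\ge-\frac2k .
\]
Integrating \eqref{log} over $[0,T]$, we conclude that
\[
\log\frac{\cE(T)}{\cE(0)}\le2-k\int_0^T\xi(t)\dd t .
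\]
The constant $k$ does not depend on $j$, so summing the resulting bounds for $\cE(T)$ over all modes gives \eqref{decay}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{cds} M. M. Cavalcanti, V. N. Domingos Cavalcanti and J. A. Soriano, Exponential decay for the solution of semilinear viscoelastic wave equations with localized damping, Electron. J. Differential Equations 2002, No. 44.

\bibitem{fs} B. Feng and A. Soufyane, Optimal decay rates of a nonlinear time-delayed viscoelastic wave equation, Differential Integral Equations 33 (2020), 43--65.

\bibitem{hz} A. Haraux and E. Zuazua, Decay estimates for some semilinear damped hyperbolic problems, Arch. Rational Mech. Anal. 100 (1988), 191--206.

\bibitem{hn} F. Hirosawa and D. Nakajima, On the energy decay estimates for the weak dissipative wave equations with oscillating coefficient, arXiv:2505.07390.

\bibitem{ks} M. Kirane and B. Said-Houari, Existence and asymptotic stability of a viscoelastic wave equation with a delay, Z. Angew. Math. Phys. 62 (2011), 1065--1082.

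\bibitem{lzw} G. Li, B. Zhu and D. Wang, General decay for a viscoelastic wave equation with dynamic boundary conditions and a time-varying delay, arXiv:1505.07060.

\bibitem{lgz} M. Liao, B. Guo and X. Zhu, Energy decay rates of solutions to a viscoelastic wave equation with variable exponents and weak damping, arXiv:2011.11185.

\bibitem{lt} M. Liao and Z. Tan, Asymptotic stability for a class of viscoelastic equations with general relaxation functions and the time delay, arXiv:2105.03862.

\bibitem{lt23} M. Liao and Z. Tan, Asymptotic stability for a viscoelastic equation with the time-varying delay, Math. Model. Anal. 28 (2023), 23--41.

\bibitem{liu} W. Liu, General decay of the solution for a viscoelastic wave equation with a time-varying delay term in the internal feedback, J. Math. Phys. 54 (2013), 043504; arXiv:1208.4007.

\bibitem{mar} P. Martinez, A new method to obtain decay rate estimates for dissipative systems, ESAIM Control Optim. Calc. Var. 4 (1999), 419--444.

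\bibitem{m} S. A. Messaoudi, General decay of solutions of a viscoelastic equation, J. Math. Anal. Appl. 341 (2008), 1457--1467.

\bibitem{np06} S. Nicaise and C. Pignotti, Stability and instability results of the wave equation with a delay term in the boundary or internal feedbacks, SIAM J. Control Optim. 45 (2006), 1561--1585.

\bibitem{np11} S. Nicaise and C. Pignotti, Interior feedback stabilization of wave equations with time dependent delay, Electron. J. Differential Equations 2011, No. 41.

\bibitem{p} H. Pr\"ufer, Neue Herleitung der Sturm--Liouvilleschen Reihenentwicklung stetiger Funktionen, Math. Ann. 95 (1926), 499--518.

\end{thebibliography}

\end{document}
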